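# Critical drive and optimal storage capacity of open quantum Hopfield networks from the exact dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open quantum Hopfield network, dissipative pattern retrieval competes with a transverse field $\Omega$. Bödeker, Fiorelli and Müller estimated its optimal storage capacity using mean-field equations, extreme dilution and replica symmetry. We treat the exact Lindblad dynamics of the fully connected network. For a required overlap $m$ and temperature $T$, we obtain in closed form a critical drive above which no densely coupled network retains a single pattern. As $m\to1$ this threshold is sharp, uniformly in $T$. Below it, $N$ spins can hold $(1-o(1))\alpha_G(\kappa)N$ random patterns for a time $\exp(N^{1/5})$, where $\alpha_G$ is Gardner's function and $\kappa=\frac T2\ln\frac1{1-m}$. This load is optimal when $\kappa$ stays away from zero. A quantum Zeno effect makes the critical drive diverge as $1/T$, so almost $2N$ patterns survive an arbitrarily strong drive at low enough temperature.

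*Introduction—* Gardner's program asks how many random patterns an attractor network can store when its couplings are chosen freely [1]. For fixed points with margin $\kappa\ge0$, the number of patterns per neuron is
$$\alpha_G(\kappa)=1/\mathbb E(\kappa-g)_+^2,\qquad g\sim\mathcal N(0,1),$$
so that $\alpha_G(0)=2$. The corresponding perceptron problem was solved rigorously in [2,3]. Shim, Kim and Choi extended the replica calculation to diluted networks at positive temperature [4].

Bödeker, Fiorelli and Müller [5] carried this program over to the open quantum Hopfield network of Rotondo et al. [6]. They predicted extensive storage up to a critical transverse field, which they computed numerically and, at high temperature, analytically. Their calculation factorizes expectations, assumes spatial homogeneity, keeps fewer than $\ln N$ couplings per spin and uses replica symmetry. Mean-field equations for such models have since been justified for a fixed number of patterns and bounded times [7]. Other work treats small systems numerically [8], or a different quantum network by replicas [9]. We know of no earlier proof that the driven model stores extensively many patterns.

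Here we remove these approximations in the high-overlap regime addressed in [5]. We determine the critical drive at all temperatures, and the leading-order capacity except at very low temperature, where we prove only a lower bound.

*The method: Gardner's program for the exact dynamics—* We call a pattern stored if the many-body evolution started from it keeps a large overlap with it for a time that diverges with $N$. Impossibility results come from balance relations in the time-averaged state. Storage results come from a Lyapunov observable whose exponential we control directly.

*Open quantum Hopfield model—* Consider $N$ spins with Pauli matrices $X_k,Y_k,Z_k$. The real coupling matrix $W=J/\sqrt N$ has zero diagonal and rows of unit length. As in [5], it need not be symmetric. With $\beta=1/T$, put
$$h_k=\sum_jW_{kj}Z_j,\qquad \theta_k=\tanh\beta h_k,\qquad f_\pm(x)=\sqrt{\tfrac12(1\pm\tanh\beta x)} .$$
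The jump operators are $\Gamma_{k\pm}=f_\pm(h_k)\sigma_k^\pm$, and observables evolve with the generator
$$\mathcal LM=i\Omega\sum_k[X_k,M]+\mathcal DM,\qquad \mathcal DM=\sum_{k,\pm}\Big(\Gamma_{k\pm}^\dagger M\Gamma_{k\pm}-\tfrac12\{\Gamma_{k\pm}^\dagger\Gamma_{k\pm},M\}\Big).\tag{1}$$
We call $W$ *$K$-dense* if
$$\|W\|\le K,\qquad \max_i\sum_jW_{ij}^4\le K/N.\tag{2}$$
This is our precise version of the scaling $J_{ij}=O(1)$ used in [5]. For $K=4$ it holds under the spherical measure with probability tending to one (w.h.p.).

*Dynamics of macroscopic overlap operators—* The single-spin equations are
$$\mathcal LZ_j=-Z_j+\theta_j+2\Omega Y_j,\qquad \mathcal LY_j=-\tfrac12B_jY_j-2\Omega Z_j,\qquad \mathcal LX_j=-\tfrac12B_jX_j.\tag{3}$$
The damping rate, identified in [5], is
$$B_j=1+\sum_kW_{kj}^2c_k+O(N^{-1/4}),\qquad c_k=\tfrac12\beta^2(1-\theta_k^2)(1+Z_k\theta_k).\tag{4}$$
It exceeds one because the jumps of the other spins weakly measure $Z_j$.

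A bar denotes the average over sites. For a pattern $\xi\in\{\pm1\}^N$, let $z=\overline{\xi Z}$, $y=-\overline{\xi Y}$, $A=\overline{\xi\theta}$ and $B=1+\bar c$. A sequence of couplings is *flat* if $\|W\circ W-N^{-1}\mathbf 1\mathbf 1^T\|\to0$, where $\circ$ is the entrywise product. In that case, up to operators of vanishing norm,
$$\mathcal Lz=-z+A-2\Omega y,\qquad \mathcal Ly\simeq-\tfrac12By+2\Omega z.\tag{5}$$

*Storage capacity of open quantum Hopfield models—* Fix any sequence $\tau_N\to\infty$ with $\tau_N\le\exp(N^{1/5})$. We say that $W$ *stores* $\xi$ if the evolution from the basis state $|\xi\rangle$ has $\langle z\rangle_t\ge m$ for all $t\le\tau_N$. Take $p=\lfloor\alpha N\rfloor$ independent uniform patterns. The capacity $\alpha_c(m,T,\Omega)$ is the supremum of those $\alpha\ge0$ for which there is a $K$ such that, w.h.p., some $K$-dense $W$ stores all of them.

Put $\epsilon=1-m$. The following heuristic suggests the answer. A stationary point of (5) has $z=A/(1+8\Omega^2/B)$, and $A=1-u$ implies $B\le1+2\beta^2u$. Accepting a thermal error $u$ therefore buys measurements, which suppress the drive by the Zeno effect [10]. Optimizing this trade gives
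$$8m\,\Omega_c^2:=\max_{0\le u\le\epsilon}(\epsilon-u)(1+2\beta^2u),\tag{6}$$
that is,
$$\Omega_c(m,T)=\begin{cases}\sqrt{\epsilon/(8m)},&T^2\ge2\epsilon,\\[3pt] \dfrac{T+2\epsilon/T}{8\sqrt m},&T^2\le2\epsilon.\end{cases}$$
A thermal error of order $\epsilon$ corresponds to local fields of size
$$\kappa:=\tfrac12T\ln(1/\epsilon).$$

*Results—* The following theorem is proved in the Supplemental Material.

**Theorem.** *Let $T>0$, $\Omega\ge0$ and $\frac12\le m<1$. For each $\eta\in(0,\frac12)$ there is an $m_0<1$, depending only on $\eta$, such that the following hold.*

**(a)** *If $\Omega>\Omega_c(m,T)$, then for every $K$ and all large $N$, no $K$-dense $W$ stores even one pattern. In particular $\alpha_c=0$.*

**(b)** *If $m\ge m_0$ and $\Omega\le(1-\eta)\Omega_c(m,T)$, then*
$$\alpha_c\ge(1-\eta)\,\alpha_G(\kappa).$$
*The networks achieving this also correct errors. If the spins of a pattern are first flipped independently with probability $\epsilon^{3/4}$, then w.h.p. $\langle z\rangle_t\ge m$ for $t_0\le t\le\exp(N^{1/5})$, with $t_0$ independent of $N$.*

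**(c)** *If $m\ge m_0$ and $\kappa\ge\eta$, then for every $\Omega$,*
$$\alpha_c\le(1+\eta)\,\alpha_G(\kappa).$$

**(d)** *If $m\ge8/9$, $T^2\ge2\epsilon$ and $\Omega<\Omega_c(m,T)$, then $\alpha_c>0$.*

Parts (a) and (b) locate the critical drive as $m\to1$, uniformly in temperature. For $\kappa\ge\eta$, parts (a)–(c) show that the leading-order capacity is a step function of the drive: it equals $\alpha_G(\kappa)$ below $\Omega_c$ and zero above. Parts (a) and (d) need no limit in $m$. They show that the high-temperature estimate $\sqrt{\epsilon/(8m)}$ of [5] is exact down to $T=\sqrt{2\epsilon}$, which is about $0.32$ for $m=0.95$.

The couplings in (b) have two parts. One encodes the patterns, with a strength tuned to the optimal $u$ in (6). The remaining norm goes into an anti-Hebbian matrix built from auxiliary random vectors. This second part performs the measurements, while its negative feedback cancels the noise that it would otherwise add to the fields. The cancellation is similar to that in balanced networks [11].

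*Conclusions and outlook—* Extensive storage persists in the exact quantum dynamics, and at low temperature it tolerates drives far larger than the dissipation rate. The formula for the capacity is asymptotic in $m$. When $\kappa\to0$, which includes the Zeno branch, we prove the critical drive and $\alpha_c\ge2-o(1)$, but no matching upper bound on $\alpha_c$. Sparse couplings, which violate (2), and the true lifetime exponent also remain open.

---

# Supplemental Material

## I. Derivation of the macroscopic equations

Fix $\beta,\Omega,K$ and a sequence of $K$-dense matrices. The equation for $Z_j$ in (3) is immediate. For $\sigma\in\{X,Y\}$ we have
$$\sigma_jf_\pm(h_k)=f_\pm(h_k-2W_{kj}Z_j)\sigma_j.\tag{S1}$$
This gives the other two equations, with
$$B_j=1+\sum_{k\ne j,\pm}\frac{1\mp Z_k}2\big[f_\pm(h_k)-f_\pm(h_k-2W_{kj}Z_j)\big]^2 .$$
This operator does not depend on $Z_j$. Taylor's formula gives (4), because $\sum_k|W_{kj}|^3\le K^2(K/N)^{1/4}$.

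For a family of operators $a=(a_j)$, define the column norm $\|a\|_c=\|\sum_ja_j^\dagger a_j\|^{1/2}$. For a scalar matrix $G$ and operators $R_j,R$, it satisfies
$$\Big\|\sum_ja_j^\dagger b_j\Big\|\le\|a\|_c\|b\|_c,\qquad\|Ga\|_c\le\|G\|\|a\|_c,\qquad\|(R_ja_jR)_j\|_c\le\max_j\|R_j\|\,\|a\|_c\|R\|.$$
An *order parameter* is a sequence of operators
$$\frac1N\sum_jg_j\sigma_j\qquad\text{or}\qquad\frac1{2N}\sum_{j,l}G_{jl}\{\sigma_j,\sigma_l'\},$$
with $\sigma,\sigma'\in\{X,Y,Z\}$, real coefficients, and $\max|g_j|,\|G\|=O(1)$.

**Lemma 1.** *Let $V$ be a fixed polynomial in order parameters.*

*(i) The quantities $\|([V,\Gamma_{k\pm}])_k\|_c$, $\max_k\|[V,\sigma_k]\|$ and $\max_k\|[V,\theta_k]\|$ are $O(N^{-1/2})$.*

*(ii) There is an $r_0>0$ such that $R(\lambda):=e^{\lambda V}Re^{-\lambda V}$ is uniformly bounded for complex $|\lambda|\le r_0\sqrt N$ and $R\in\{\sigma_k,\Gamma_{k\pm},\Gamma_{k\pm}^\dagger\}$.*

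*Proof.* Terms with $j=l$ are scalars, so assume $G_{jj}=0$. For an order parameter $M$, the operator $N[M,\sigma_k]$ is a sum of at most two terms. Each is a bounded multiple of a Pauli matrix at $k$, possibly followed by a factor $(G\sigma')_k$ or $(G^T\sigma')_k$. These families have column norm $O(\sqrt N)$. The Leibniz rule gives $\|[V,\sigma]\|_c=O(N^{-1/2})$, and the same bound follows for $[V,h]=W[V,Z]$.

For $f=f_\pm$ or $f=\tanh(\beta\,\cdot)$, the derivative $f'$ is analytic and decays exponentially in a strip. Hence
$$f(x)=f(0)+\int\hat f(\omega)\frac{e^{i\omega x}-1}{i\omega}\,d\omega,\qquad|\hat f(\omega)|\le Ce^{-c|\omega|}.\tag{S2}$$
Duhamel's formula then gives, for any operator $R$,
$$\|[R,f(h_k)]\|\le C\|[R,h_k]\|,\qquad\|[R,f(h_k)]-f'(h_k)[R,h_k]\|\le C\|[h_k,[h_k,R]]\|.$$
The first bound handles $\theta_k$.

A commutator with $h_k$ replaces one Pauli factor at site $j$ by another, multiplied by a scalar of size at most $2|W_{kj}|$. The families $\sigma_j$, $W_{kj}\sigma_j$ and $W_{kj}^2\sigma_j$, indexed by $j$, have column norms $\sqrt N$, $1$ and $O(N^{-1/2})$. So $[h_k,[h_k,M]]$ and $[h_k,[M,\sigma_k]]$ are $O(1/N)$, and
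$$[M,\Gamma_{k\pm}]=\sigma_k^\pm f_\pm'(h_k)[M,h_k]+f_\pm(h_k)[M,\sigma_k^\pm]+O(1/N).$$
Another use of the Leibniz rule proves (i).

Conjugation is multiplicative, so $\frac d{d\lambda}\sigma_k(\lambda)$ is the above expression for $[V,\sigma_k]$ with every Pauli matrix conjugated. Its column norm is $O(N^{-1/2})$ as long as all conjugated Pauli matrices have norm at most 2. By continuity along rays, $\|\sigma(\lambda)-\sigma\|_c\le Cr_0$ on the whole disc if $r_0$ is small. Thus $\|h_k(\lambda)-h_k\|\le Cr_0$, and
$$\|e^{i\omega h_k(\lambda)}-e^{i\omega h_k}\|\le e^{Cr_0|\omega|}-1 .$$
Inserting this in (S2) proves (ii). ∎

Write $\simeq$ and $\lesssim$ for relations that hold up to operators of vanishing norm. By Lemma 1, polynomials in order parameters obey a product rule:
$$\mathcal L(VV')-V\mathcal LV'-(\mathcal LV)V'=\sum_{k,\pm}[V^\dagger,\Gamma_{k\pm}]^\dagger[V',\Gamma_{k\pm}]=O(1/N).\tag{S3}$$
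Lemma 1 also shows that order parameters asymptotically commute with each other and with the diagonal averages $N^{-1}\sum G_{jl}a_jb_l$. Here $\|G\|=O(1)$, and $a_j,b_j$ are fixed polynomials in $Z_j,\theta_j$.

Modulo sequences of vanishing norm, all these operators therefore generate a commutative C\*-algebra. We call its elements *macroscopic* and treat them as continuous functions on its compact spectrum. The joint values of diagonal elements are limits of their values on spin configurations.

The next lemma turns a drift inequality into a lifetime bound.

**Lemma 2.** *Let $V=U+P(M_1,\dots,M_d)$, where $P$ is real and $C^1$, the $M_l$ are order parameters with $\mathcal LM_l$ macroscopic, and $U$ is a sum of order parameters. Suppose $\mathcal LU\lesssim\dot U$ with $\dot U$ macroscopic, and put $\dot V=\dot U+\sum_l\partial_lP\;\mathcal LM_l$. Let $v_1<v_2$ and assume:*

- *$\dot V\le-c<0$ wherever $v_1\le V\le v_2$;*
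- *$z>m$ wherever $V\le v_1$;*
- *in the initial states, $U$ and the $M_l$ have vanishing variances and converging means, at which $V$ takes a value $v<v_2$.*

*Then, for large $N$, $\langle z\rangle_t\ge m$ whenever $4(v-v_1)_+/c\le t\le\exp(N^{1/5})$.*

*Proof.* By compactness, for small $\delta>0$ we have $z\ge m+\delta$ wherever $V\le v_1+4\delta$. Approximate $P$ closely in $C^1$ by a polynomial, and let $V$ now denote the resulting Hermitian operator. Put $v_1'=v_1+\delta$ and $v_2'=v_2-\delta$, with $\delta$ so small that $v_1'$ and $v+\delta$ are below $v_2'$. By (S3) and compactness,
$$\mathcal LV\lesssim-\tfrac34c+C\operatorname{dist}(V,[v_1',v_2']),\qquad z\gtrsim m+\delta-C(V-v_1-2\delta)_+ .\tag{S4}$$
So $\mathcal LV\le-c/2+C(P_<+P_>)$ for large $N$, where $P_<$ and $P_>$ project onto $V<v_1'$ and $V>v_2'$.

The entire function $\Phi(\lambda)=e^{-\lambda V/2}\mathcal L(e^{\lambda V})e^{-\lambda V/2}$ is $O(N)$ on $|\lambda|\le r_0\sqrt N$, by Lemma 1(ii). Also $\Phi(0)=0$, $\Phi'(0)=\mathcal LV$, and $\Phi''(0)=O(1/N)$ by (S3). For $\lambda=N^{2/9}$, Cauchy's estimate gives
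$$\Phi(\lambda)=\lambda\mathcal LV+O(\lambda^2/N+\lambda^3/\sqrt N)\le\lambda\big(-c/4+CP_<+CP_>\big).$$
The generator $\tilde{\mathcal L}=\mathcal L-\frac12C\lambda\{P_>,\cdot\}$ defines a completely positive evolution that does not increase the trace. It satisfies
$$\tilde{\mathcal L}e^{\lambda V}\le-\tfrac14c\lambda\,e^{\lambda V}+C\lambda e^{\lambda v_1'}.$$
Project the initial state onto $V\le v+\delta$, which changes it by $o(1)$ in trace norm. Let $\tilde\varrho_t$ be its evolution under $\tilde{\mathcal L}$. Then
$$\operatorname{tr}\tilde\varrho_te^{\lambda V}\le e^{\lambda(v+\delta-ct/4)}+(4C/c)\,e^{\lambda v_1'}.$$
Hence $\operatorname{tr}\tilde\varrho_tP_>\le e^{-c'\lambda}$ at all times. Moreover, the weight of $V>v_1+2\delta$ tends to zero uniformly for $t\ge4(v-v_1)_+/c$.

By Duhamel's formula and Cauchy–Schwarz, the true state $\varrho_t$ satisfies
$$\|\varrho_t-\tilde\varrho_t\|_1\le o(1)+C\lambda\int_0^t\|P_>\tilde\varrho_s\|_1\,ds\le o(1)+C\lambda t\,e^{-c'\lambda/2}.$$
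This tends to zero for $t\le\exp(N^{1/5})$. The second inequality in (S4) finishes the proof. ∎

We also need the drift of overlaps with extensively many vectors. Let $\zeta$ be an $N\times r$ sign matrix with $r/N\to\rho$ and $\|\zeta\|\le2\sqrt N$. Assume that the off-diagonal entries of $\Pi=\zeta\zeta^T/N$ tend to zero uniformly. A uniformly random $\zeta$ has these properties w.h.p. when $0<\rho<1$.

Write $Q_G(\sigma)=N^{-1}\sum G_{jl}\sigma_j\sigma_l$ and $S=W^TW$, and put
$$Q_Z=Q_\Pi(Z),\qquad Q_Y=Q_\Pi(Y),\qquad Q_X=Q_{\Pi\circ S}(X),\qquad F=\frac1N\sum_{j,l}\Pi_{jl}Z_j\theta_l .$$
By Schur's product theorem, the first three are nonnegative order parameters.

**Lemma 3.** *Let $W$ be flat. Then (5) holds, and $\mathcal LQ_Z$ is macroscopic. There are constants $c_\beta,C_\beta>0$, depending only on $\beta$, such that $U=Q_Z+Q_Y+2c_\beta Q_X$ satisfies*
$$\mathcal LQ_Z\lesssim2F+4\Omega\sqrt{Q_ZQ_Y}+4\rho,\qquad\mathcal LU\lesssim\dot U:=-\tfrac12U-Q_Z+2F+C_\beta\rho.\tag{S5}$$

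*Proof.* Flatness gives $\sum_j(B_j-B)^2=o(N)$. So for $\sigma\in\{X,Y\}$, the family $\mathcal D\sigma_j+\frac12\sigma_jB$ has column norm $o(\sqrt N)$. This proves (5).

Direct calculation gives
$$\mathcal DQ_Z=-2Q_Z+2F+2(r/N)\,\overline{1-Z\theta}.$$
The drive adds the order parameter $2\Omega N^{-1}\sum\Pi_{jl}\{Y_j,Z_l\}$. Cauchy–Schwarz now gives the first inequality.

Let $\{\sigma,\sigma'\}=\{X,Y\}$. By (S1),
$$[\sigma_j,\Gamma_{k\pm}]=R_{k\pm}W_{kj}\sigma_j'+O(W_{kj}^2)+O(\delta_{jk}),$$
where $R_{k\pm}$ does not depend on $j$ and has norm $O(\beta)$. Apply the identity in (S3) to each product $\sigma_j\sigma_l$. For $G\ge0$ of bounded norm, using $B\ge1$, we get
$$\mathcal DQ_G(\sigma)\lesssim-Q_G(\sigma)+c_\beta\big[Q_{G\circ S}(\sigma')+N^{-1}\operatorname{tr}G\big].$$
The terms $O(W_{kj}^2)$ contribute $o(1)$ by (2).

Use this for $(G,\sigma)=(\Pi,Y)$ and $(\Pi\circ S,X)$. In both cases $N^{-1}\operatorname{tr}G\to\rho$. The off-diagonal part of $\Pi\circ S\circ S$ has absolute row sums at most $K^4\max_{j\ne l}|\Pi_{jl}|\to0$. Flatness gives $N^{-1}\sum S_{jj}^2\to1$, so $Q_{\Pi\circ S\circ S}(Y)\simeq\rho$. Finally, the drive commutes with $Q_Z+Q_Y$ and with $Q_X$. Adding the three estimates proves the second inequality. ∎

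## II. Calculation of the optimal capacity

### A. Upper bound on the drive

Part (a) follows from the next lemma, which does not assume flatness.

**Lemma 4.** *Suppose that along a sequence $N\to\infty$, a $K$-dense $W$ stores a pattern $\xi$, with $m\ge\frac12$. Then $\Omega\le\Omega_c$. If $m\ge\frac34$, then for large $N$ there is an $s\in\{\pm1\}^N$ with*
$$\overline{1-\xi s}+\overline{1-\xi\tanh(\beta Ws)}\le5\epsilon.\tag{S6}$$

*Proof.* Conjugation by $\prod_{\xi_j=-1}X_j$ replaces $W_{ij}$ by $\xi_iW_{ij}\xi_j$, so assume $\xi=\mathbf 1$. Put $u_j=1-\theta_j\in[0,2]$. Average the state over $[0,\tau_N]$, and pass to a subsequence along which the means of $z$, $\bar u$ and $\overline{u^2}$ converge. Let $\langle\cdot\rangle$ denote an ultrafilter limit of these states. Then $\langle\mathcal LM\rangle=0$ for every bounded sequence $M$. Set
$$z_0=\langle z\rangle\ge m,\qquad\tilde u=\big\langle\bar u-\overline{u^2}/(4z_0)\big\rangle\ge\tfrac12\big\langle\overline{1-\theta^2}\big\rangle\ge0 .$$

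We use the weak regularity lemma [12]. For any real $N\times N$ matrix $G$, it gives a partition of the indices into $2^{O(1/\delta^2)}$ classes, with averaging projection $P$, such that
$$|a^T(G-PGP)b|\le\delta N\|G\|_F\qquad\text{for all }a,b\in[-1,1]^N.$$
Apply it to $G=W\circ W$, for which $\|G\|_F^2\le K$. Passing to a further subsequence, assume that the class proportions converge to weights $\pi_I$, and discard classes of weight zero.

Let $z_I,y_I,u_I,B_I$ be the averages of $Z_j,-Y_j,u_j,B_j$ over the class $I$. The $B_j$ are uniformly bounded, so (4) and the regularity lemma give
$$N^{-1}\sum_I\sum_{j\in I}(B_j-B_I)^2\lesssim O(\delta).$$
Therefore
$$\mathcal Lz_I=1-u_I-z_I-2\Omega y_I,\qquad\mathcal Ly_I=-\tfrac12y_IB_I+2\Omega z_I+R_I,$$
where $(\sqrt{\pi_I}R_I)_I$ has column norm $O(\sqrt\delta)+o(1)$.

Write $\mathsf E=\sum_I\pi_I\langle\cdot\rangle$. Stationarity of $y_I$ and of $z_I^2+y_I^2$, together with (S3), gives
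$$\mathsf E[B_Iy_I]=4\Omega z_0+O(\sqrt\delta),\qquad\mathsf E[B_Iy_I^2]=2\,\mathsf E[z_I(1-u_I-z_I)]+O(\sqrt\delta).$$
For real $z,u$ we have $z(1-u-z)\le(1-2z_0)z+(z_0-u/2)^2$, since the difference is a square. With Jensen's inequality, this yields
$$\mathsf E[z_I(1-u_I-z_I)]\le z_0(1-z_0-\tilde u).$$
Since the rows of $W$ have unit length, $\mathsf EB_I=1+\langle\bar c\rangle\le1+2\beta^2\tilde u$.

Apply $(\mathsf E[B_Iy_I])^2\le\mathsf E[B_I]\,\mathsf E[B_Iy_I^2]$ and let $\delta\to0$. We obtain
$$8z_0\Omega^2\le(1+2\beta^2\tilde u)(1-z_0-\tilde u).$$
Thus $\tilde u\le\epsilon$, and $\Omega\le\Omega_c$ by (6).

If $m\ge\frac34$, then $\langle\bar u\rangle\le3\tilde u$, so $\langle1-z+\bar u\rangle\le4\epsilon$. The argument applies to every subsequence. Hence for large $N$ the diagonal operator $1-z+\bar u$ has an eigenvalue at most $5\epsilon$, which is (S6). ∎

### B. Construction of the couplings

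*Concentration tools—* Let a matrix $\mathsf M$, with at most $2N$ rows and columns, be a function of independent uniform signs. Let $D_\iota\mathsf M$ be its change when the sign $\iota$ is flipped. Define
$$\mathsf r(\mathsf M)^2=\sup_{\|G\|_F=1}\sum_\iota\langle G,D_\iota\mathsf M\rangle^2,\qquad\mathsf c(\mathsf M)=\max_\iota\|D_\iota\mathsf M\|_F\le\mathsf r(\mathsf M).$$
For scalar functions and $q\ge2$, the moment inequality of [13] states that $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|(\sum_\iota|D_\iota f|^2)^{1/2}\|_{L^q}$. Hence
$$\|\langle G,\mathsf M-\mathbb E\mathsf M\rangle\|_{L^q}\le C\sqrt q\,\|G\|_F\,\|\mathsf r(\mathsf M)\|_{L^q}.\tag{S7}$$
Taking $G$ of rank one and using nets of unit vectors gives
$$\big\|\,\|\mathsf M-\mathbb E\mathsf M\|\,\big\|_{L^q}\le C\sqrt q\,\|\mathsf r(\mathsf M)\|_{L^q}\qquad(q\ge N).\tag{S8}$$
For small fixed $x$, take instead $q=Cx\ln(1/x)N$ and also a union bound over supports. If $\mathbb E\mathsf M=0$, then w.h.p. every submatrix with at most $xN$ rows and columns has norm at most
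$$C\,\|\mathsf r(\mathsf M)\|_{L^N}\sqrt{Nx\ln(1/x)}.\tag{S9}$$

Let $\Xi$ be the $N\times p$ pattern matrix, and put $\ell=2+\|\Xi\|/\sqrt N$. Deleting the diagonal, written $\operatorname{off}$, does not increase $\mathsf r$ or $\mathsf c$. We use two further rules.

**(R1)** Suppose $\mathsf M'$ is an entrywise function of $\mathsf M$, and possibly of the matching entry of $\Xi$. If this function and its first two derivatives are bounded by $H$, then
$$\mathsf c(\mathsf M')\le CH(1+\mathsf c(\mathsf M)),\qquad\mathsf r(\mathsf M')\le CH(1+\mathsf c(\mathsf M))(1+\mathsf r(\mathsf M)).$$
To see this, expand $D_\iota\mathsf M'$ to first order. The remainder is dominated by the array $H(D_\iota\mathsf M_{ij})^2$. Its row and column sums are at most $H\mathsf c^2$ and $H\mathsf r^2$, so its norm is at most $H\mathsf c\mathsf r$ by the Schur test.

**(R2)** Suppose $\mathsf M'=\mathsf M\Xi/\sqrt N$ or $\mathsf M\Xi^T/\sqrt N$, with $|\mathsf M_{ij}|\le H$. Then
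$$\mathsf c(\mathsf M')\le\ell\,\mathsf c(\mathsf M)+CH,\qquad\mathsf r(\mathsf M')\le C\ell\,\mathsf r(\mathsf M)+2\|\mathsf M\|/\sqrt N.$$
Indeed, $D_\iota(\mathsf M\Xi)=(D_\iota\mathsf M)\Xi+\mathsf MD_\iota\Xi+(D_\iota\mathsf M)D_\iota\Xi$, and $D_\iota\Xi$ has a single nonzero entry, equal to $\pm2$. The three terms contribute at most $\mathsf r\|\Xi\|$, $2\|\mathsf M\|$ and $C\mathsf c\sqrt N$ to $\mathsf r(\mathsf M\Xi)$.

*The pattern matrix—* We use a truncated version of the message-passing iteration for the perceptron [14].

**Lemma 5.** *Let $0<\alpha\le\alpha_0<2$, and define $\varsigma$ by $\alpha_G(1/\varsigma)=\alpha$. For large $L$ there is a bounded matrix $J^{\rm p}(\Xi)$ with zero diagonal. Its off-diagonal entries are centered and identically distributed, with variance tending to $\varsigma^2$. Put $W^{\rm p}=J^{\rm p}/\sqrt N$. The following hold, with constants and rates in $L$ depending only on $\alpha_0$.*

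*(i) Uniformly in $\mu$, the empirical law of $\xi_i^\mu(W^{\rm p}\xi^\mu)_i$ over $i$ converges in probability to the law of a variable $\mathsf H$ with*
$$\mathbb P(\mathsf H<1-C/L)\le e^{-3L},\qquad\mathbb P(|\mathsf H-1|\le C/L)\ge2/5.$$

*(ii) $\|\mathsf r(J^{\rm p})\|_{L^{2N}}\le\exp(C\ln^3L)$.*

*(iii) For independent uniform $x_1,\dots,x_p\in\{\pm1\}^N$, w.h.p. there are $a_\mu\in[0,2L]$ with*
$$\sum_\mu a_\mu\ge p/2,\qquad\Big|\sum_\mu a_\mu x_\mu\Big|\le(1+o_L(1))\,\varsigma^{-1}\sum_\mu a_\mu .$$

*Proof.* The number $\varsigma$ is bounded and satisfies $\varsigma^2=\alpha\mathbb E(1-\varsigma g)_+^2$. Put $q_0=\alpha\mathbb P(\varsigma g<1)$. Gaussian integration by parts gives
$$q_0\le\frac{\varsigma^2}{1+\varsigma^2},\qquad\alpha\mathbb E(1-\varsigma g)_+=\varsigma^2(1-q_0).\tag{S10}$$
Smooth the functions $\min\{(1-x)_+,L+1\}$ and $\max\{-L,\min\{x,L\}\}$ with an even mollifier of width $L^{-2}$. Rescale them by factors $1+O(L^{-2})$ to obtain $\phi$ and $\chi$ with
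$$\alpha\mathbb E\phi(\varsigma g)^2=\mathbb E\chi(\varsigma g)^2=\varsigma^2.$$
Put $b=\mathbb E\chi'(\varsigma g)=1+O(L^{-2})$ and $d=\alpha\mathbb E\phi'(\varsigma g)=-q_0+o_L(1)$. Starting from $\mathsf A^0=\varsigma\alpha^{-1/2}\Xi$ and $\mathsf J^0=0$, iterate
$$\begin{aligned}\mathsf U^l&=N^{-1/2}\operatorname{off}(\mathsf A^{l-1}\Xi^T)-d\,\mathsf J^{l-1},&\mathsf J^l&=\chi(\mathsf U^l),\\ \mathsf G^l&=N^{-1/2}\mathsf J^l\Xi-b\,\mathsf A^{l-1},&\mathsf A^l&=\Xi\circ\phi(\Xi\circ\mathsf G^l).\end{aligned}$$

Row $i$ is an approximate message-passing iteration for the matrix $(\xi_i^\mu\xi_j^\mu/\sqrt N)_{\mu,\,j\ne i}$, whose entries are independent. The state evolution theorem [15] holds for such matrices and Lipschitz nonlinearities [16]. It states that, for fixed $k$, the empirical laws of $(\mathsf U^l_{ij})_{l\le k}$ over $j$ and of $(\xi_i^\mu\mathsf G^l_{i\mu})_{l\le k}$ over $\mu$ converge in Wasserstein-2 distance. The limits are centered Gaussian vectors $(U^l)$ and $(G^l)$ with
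$$\mathbb EU^{l+1}U^{l'+1}=\alpha\,\mathbb Ea^la^{l'},\qquad\mathbb EG^lG^{l'}=\mathbb E\chi(U^l)\chi(U^{l'}),$$
where $a^0=\varsigma\alpha^{-1/2}$ and $a^l=\phi(G^l)$. The theorem requires nonsingular covariances. This holds by induction, because the constant function and nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent.

All these Gaussians have variance $\varsigma^2$. For such a pair $G,G'$, Hermite expansion gives
$$\mathbb E(f(G)-f(G'))^2\le\mathbb Ef'(G)^2\;\mathbb E(G-G')^2.$$
So the mean square increments contract at each step by the factor $\alpha\mathbb E\phi'^2\,\mathbb E\chi'^2=q_0+o_L(1)$, which is bounded away from 1. After $k=O(\ln L)$ steps they are at most $\varsigma^2L^{-6}$. Set $J^{\rm p}=\mathsf J^k$.

For (ii), note first that all iterates are centered, by the symmetry that flips a row of $\Xi$. The rules give $\mathsf c\le(L\ell)^{Ck}$ for all of them, and (S8) gives $\|\ell\|_{L^{nN}}\le C\sqrt n$. Let $R_j(n)$ be the largest $L^{nN}$ norm of $\mathsf r$ among the matrices produced in the first $j$ operations. The rules, (S8) and Cauchy–Schwarz give
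$$R_{j+1}(n)\le(Ln)^{Ck}\,(1+R_j(2n)).$$
There are $O(k)$ operations, so only $n\le2^{O(k)}=L^{O(1)}$ occurs. The resulting bound is $L^{O(k^2)}$, which proves (ii).

For (i), let $\mathsf H=G^k+b\phi(G^{k-1})$. Outside an event of probability $e^{-cL^2}$, we have $|G^{k-1}|\le L$ and $|G^k-G^{k-1}|\le L^{-2}$. Then $\mathsf H=\max\{1,G^{k-1}\}+O(1/L)$, which gives both probability bounds. For a smooth compactly supported test function, the mean of its average over $i$ converges, by exchangeability and state evolution. By the rules and (S7), the fourth central moment of this average is $O(N^{-2})$. A union bound over $\mu$ proves (i).

For (iii), run the single-row iteration with the vectors $x_\mu$, and let $a_\mu$ be the $k$-th output of $\phi$. By state evolution and (S10),
$$\frac1N\Big|\sum a_\mu x_\mu\Big|\to\|U^{k+1}+d\chi(U^k)\|_{L^2}=(1+o_L(1))\,\varsigma(1-q_0),$$
$$\frac1N\sum a_\mu\to\alpha\mathbb E\phi(\varsigma g)=(1+o_L(1))\,\varsigma^2(1-q_0).$$
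Finally, $\mathbb E\phi(\varsigma g)\ge1-o_L(1)$. ∎

*The full coupling matrix—* Assume now the hypotheses of part (b). Put $L=\ln(1/\epsilon)$ and $\alpha=(1-\eta)\alpha_G(\kappa)$. The function
$$\kappa^2\alpha_G(\kappa)=1/\mathbb E(1-g/\kappa)_+^2\tag{S11}$$
is increasing, by convexity. Hence $\kappa\varsigma\le\sqrt{1-\eta}$.

Let $u_*\in[0,\epsilon/2]$ be the maximizer in (6), and put $u=u_*+\eta\epsilon/8$. By Lemma 5(i), $\mathbb E(1-\tanh\Lambda\mathsf H)$ is comparable to $e^{-2\Lambda}$ for $L/4\le\Lambda\le L$. So we can choose $\Lambda=L/2+O_\eta(1)$ with
$$\mathbb E(1-\tanh\Lambda\mathsf H)=u.$$
If $\epsilon$ is small in terms of $\eta$, then $\Lambda T\varsigma<1$.

Take an independent uniform $N\times r$ sign matrix $\zeta$, with $r=\lfloor\rho N\rfloor$. The constant $\rho>0$ will be chosen last, and may depend on all parameters except $N$. Define
$$J=\Lambda T\,J^{\rm p}-c_1r^{-1/2}\operatorname{off}(\zeta\zeta^T),\qquad c_1=\sqrt{1-(\Lambda T\varsigma)^2}.\tag{S12}$$

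The off-diagonal entries of $J$ are centered, identically distributed and subgaussian, with variance tending to 1. In particular, they are all at most $\ln N$ in modulus w.h.p. Lemma 5(ii) and (R2), applied to $\zeta$, give $\|\mathsf r(J)\|_{L^{2N}}=O(1)$. Apply (R1) to the functions $x^2$ and $x^4$, smoothly cut off beyond $\ln N$. Then (S7) and (S8) give, w.h.p. and uniformly in $i$,
$$\|J\|=O(\sqrt N),\quad\|J\circ J-\mathbf 1\mathbf 1^T\|=o(N),\quad\sum_jJ_{ij}^2=N+o(N),\quad\sum_jJ_{ij}^4=O(N).$$
Let $W$ be $J$ with its rows normalized to unit length. It is flat and $K$-dense for some $K$. Since $\|W-J/\sqrt N\|\to0$, we may compute $A$, $B$ and $F$ with $J/\sqrt N$.

### C. Stability of the patterns

Fix a pattern $\xi$ and put $e=1-z$. Let
$$\gamma_0=\epsilon^{1/10},\qquad n_0=\frac{\gamma_0\sqrt\rho}{\beta c_1},\qquad B_*=1+2\beta^2u_* .$$

**Lemma 6.** *Let $\epsilon$ be small in terms of $\eta$, and then let $\rho$ be small. W.h.p. the following hold for every pattern, on all configurations with $e<8\epsilon^{3/4}$.*

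*(i) If $\sqrt{Q_Z}<3n_0$, then $1-A\le u_*+\eta\epsilon/4$ and $B\ge B_*$.*

*(ii) If $\sqrt{Q_Z}>n_0$, then $F\le-\epsilon^2\sqrt{Q_Z}$.*

*Proof.* Here $o(\cdot)$ refers to $\epsilon\to0$, constants depend only on $\eta$, and we ignore the rounding in $r$. For a configuration $s$, write $\zeta^Ts/N=\sqrt{Q_Z}\,v$ with $|v|=1$. Put $w=\zeta v$ and $\gamma=\gamma_0\sqrt{Q_Z}/n_0$. Then
$$\beta h=\Lambda W^{\rm p}\xi+\Delta-\gamma w,\qquad\Delta=\Lambda W^{\rm p}(s-\xi)+\beta c_1\sqrt\rho\,s,\qquad F=\sqrt{Q_Z}\;\overline{w\theta}.$$
Let $\theta^0=\tanh(\Lambda W^{\rm p}\xi)$. By Lemma 5(i), $\overline{1-\xi\theta^0}\to u$. Moreover, $1-\xi_i\theta_i^0\le C\epsilon$ on all but $\epsilon^2N$ sites, and $1-\xi_i\theta^0_i\ge c\epsilon$ on a set $\mathcal S$ of at least $N/3$ sites.

For small $\rho$, w.h.p., all patterns and all unit vectors $v$ satisfy
$$|\overline{w\theta^0}|\le\epsilon^2,\qquad\overline{(|w|-L)_+}\le\epsilon^2,\qquad\overline{1_{\mathcal S}\min\{w^2,1\}}\ge\tfrac1{16}.\tag{S13}$$
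Indeed, for fixed $v$ and $\Xi$, the $w_i$ are independent, centered and subgaussian. They satisfy $\mathbb E\min\{w_i^2,1\}\ge\mathbb E(w_i^2-w_i^4/4)\ge\frac14$. Each average is within $\epsilon^3$ of its mean, except with probability $2\exp(-c\epsilon^6N)$. Each is 4-Lipschitz in $v$, and an $\epsilon^3$-net has $\exp(O(L\rho N))$ points. A union bound gives (S13).

The vector $s-\xi$ has at most $4\epsilon^{3/4}N$ nonzero entries. By (S9) and Lemma 5(ii), any $4\epsilon^{3/4}N$ coordinates of $\Lambda W^{\rm p}(s-\xi)$ have squares summing to at most $\epsilon^{3/2-o(1)}N$. So at most $\epsilon^{5/4-o(1)}N$ coordinates exceed $\epsilon^{1/8}$ in modulus.

Call a site *good* if $1-\xi_i\theta_i^0\le C\epsilon$, $|\Delta_i|\le2\epsilon^{1/8}$ and $|w_i|\le2L$. For small $\rho$, the other sites form a fraction at most $\epsilon^{6/5}$.

If $\gamma\le3\gamma_0$, then $\Delta_i-\gamma w_i=o(1)$ on good sites. There
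$$1-\xi_i\theta_i=(1+o(1))(1-\xi_i\theta_i^0)=O(\epsilon),$$
so $1-A=u+o(\epsilon)$. On good sites with $s_i=\xi_i$, we also have $c_i=(2+o(1))\beta^2(1-\xi_i\theta_i)$. Good sites with $s_i\ne\xi_i$ contribute only $O(\epsilon^{7/4})$ to $1-A$. Hence $B\ge1+2\beta^2(u-o(\epsilon))$, which proves (i).

For (ii), hold $\Delta$ and $w$ fixed. Then $\overline{w\theta}$ decreases with $\gamma$, so it suffices to take $\gamma=\gamma_0$. On good sites, $\theta_i-\theta_i^0=k_i(\Delta_i-\gamma_0w_i)$ with $0\le k_i\le C\epsilon$, and $k_i\ge c\epsilon$ if $i\in\mathcal S$. By (S13) and $\overline{|w|}\le2$,
$$\overline{w\theta}\le\epsilon^2+C\epsilon^{9/8}-c\epsilon^{11/10}+2(L\epsilon^{6/5}+\epsilon^2)\le-2\epsilon^2 .\qquad∎$$

*Proof of part (b).* Put
$$y_*=\frac{4\Omega}{B_*},\qquad e_*=u_*+\frac{\eta\epsilon}4+2\Omega y_*,\qquad\delta=\frac{\eta\epsilon}{20},\qquad\delta'=\frac\delta{1+6\Omega}.$$
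For $m\ge1-\eta$, the assumption on $\Omega$ gives $2\Omega y_*\le(1-\eta)(\epsilon-u_*)$. Hence $e_*\le\epsilon-5\delta$. Dots denote drifts as in Lemma 2. Where Lemma 6(i) applies, (5) gives
$$\dot e\le-(e-e_*)+2\Omega(y-y_*),\qquad\dot y\le-\tfrac12(y-y_*)\quad\text{if }y\ge y_* .\tag{S14}$$
Everywhere, $|\dot e|$ and $|\dot y|$ are at most $D_0=2+2\Omega+\beta^2$.

Choose a smooth $\psi$ that vanishes for $q\le n_0^2$ and satisfies $0\le\psi'(q)\le1/(2\sqrt q)$, with equality on the right for $q\ge4n_0^2$. Put $D=2(D_0+1)/\epsilon^2$ and
$$\tilde e=e+D\psi(Q_Z),\qquad\tilde y=y+D\psi(Q_Z).$$
Choose $v_2>0$, independent of $\rho$, with $(D+1)\sqrt{v_2}\le\delta'$ and $2\Omega\sqrt{v_2}\le\epsilon^2/4$. With $U$ from Lemma 3, the Lyapunov observable is
$$V=U+(\tilde y-y_*-2\delta')_+^2+\frac{v_2}{16\epsilon^{3/2}}\,(\tilde e-e_*-3\delta)_+^2 .$$

Consider the region $V\le v_2$. There $e<8\epsilon^{3/4}$, $y\le y_*+3\delta'$ and $0\le D\psi\le\delta'$. By (S5) and Lemma 6(ii),
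$$\dot\psi\le2\psi'(Q_Z)\sqrt{Q_Z}\,\big(-\epsilon^2+2\Omega\sqrt{v_2}+2\rho/n_0\big).$$
Since $\rho/n_0=O(\sqrt\rho)$, for small $\rho$ we get $\dot\psi\le0$ throughout the region. Where $\sqrt{Q_Z}\ge2n_0$ we get $\dot\psi\le-\epsilon^2/2$, so both $\tilde e$ and $\tilde y$ have drift at most $-1$.

Where $\sqrt{Q_Z}<2n_0$, we use (S14).

- If the bracket containing $\tilde y$ is positive, then $y\ge y_*+\delta'$, so $\dot{\tilde y}\le-\delta'/2$.
- If the bracket containing $\tilde e$ is positive, then $e\ge e_*+2\delta$, so $\dot{\tilde e}\le-2\delta+6\Omega\delta'\le-\delta$.

We always have $F\le2\sqrt{Q_Z}$, so Lemma 6(ii) gives $F\le2n_0$ in the region. Thus $\dot U\le-U/2+O(\sqrt\rho)$. The two brackets are bounded, and therefore
$$\dot V\le-cV+O(\sqrt\rho)\qquad\text{wherever }V\le v_2,$$
with constants independent of $\rho$.

Let $v_1=v_2\delta^2/(16\epsilon^{3/2})$. Then $V\le v_1$ implies $e\le e_*+4\delta<\epsilon$, that is, $z>m$. For small $\rho$, we have $\dot V\le-cv_1/2$ wherever $v_1\le V\le v_2$.

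It remains to check the initial states. In a basis state, $y$, $Q_Y$ and $Q_X$ have variances $O(1/N)$ and means tending to $0$, $\rho$ and $\rho$. By Bernstein's inequality, w.h.p. $Q_Z\to\rho$ uniformly over the patterns. So $V=O(\rho)<v_1$ at each pattern. For a randomly corrupted pattern, $Q_Z\to\rho$ and $e\to2\epsilon^{3/4}$ in probability, so $V\le v_2/4+O(\rho)$.

Lemma 2 now applies to any sequence of realizations in the high-probability events above and to any sequence of patterns. Applying it to the worst choices proves (b). ∎

### D. Upper bound on the capacity

The configurations in Lemma 4 may depend on the patterns and couplings in any way. We therefore need a version of Gardner's bound that tolerates such changes.

*Proof of part (c).* Choose $0<\nu\le\frac18$ with $(1-4\nu)^{-2}\le1+\eta$. By (S11), it suffices to exclude the load $\alpha=\alpha_G((1-4\nu)\kappa)$. Put $\kappa'=(1-2\nu)\kappa$. Since $\kappa\ge\eta$, the load $\alpha$ is bounded away from 2, and $\alpha\kappa'^2$ is bounded away from 0. All constants below depend only on $\eta$.

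Suppose that $W$ stores all patterns, and collect the configurations of Lemma 4 as the columns of a sign matrix $\Sigma$. It is *close* to $\Xi$, meaning that it differs in at most $3\epsilon Np$ entries. By (S6) and the bound $1-\tanh x\ge e^{-2x}$ for $x\geq0$,
$$\xi_i^\mu(W\Sigma)_{i\mu}\ge(1-\nu)\kappa\quad\text{for all but }5\epsilon^\nu Np\text{ pairs }(i,\mu).\tag{S15}$$
Say that $\mathsf y\in\{\pm1\}^p$ is *realizable* from $\Sigma$ if some $w$ with $|w|\le1$ satisfies $\mathsf y_\mu(\Sigma^Tw)_\mu\ge\kappa'$ for all but $\delta p$ indices.

*Step 1. There are $\delta,c>0$ such that, for small $\epsilon$ and w.h.p., every close $\Sigma$ realizes at most a fraction $e^{-cp}$ of all $\mathsf y$.*

The symmetric convex set $\mathcal B=\{\Xi^Tw/\kappa':|w|\le1\}$ lies w.h.p. in a ball of radius $R\sqrt p$, with $R$ constant. For $x\in\mathbb R^p$, define
$$\mathcal H(\mathsf y,x)=\min_{b\in\mathcal B}\frac1p\sum_\mu\big(1-\mathsf y_\mu(b_\mu+x_\mu)\big)_+ .$$
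Apply Lemma 5(iii) to the vectors $\mathsf y_\mu\xi^\mu$, with $\mathsf y$ uniform and with a large constant $L'$ in place of $L$. W.h.p. it gives $\sum a_\mu(1-\mathsf y_\mu b_\mu)\ge\nu p/2$ for all $b\in\mathcal B$. Hence, w.h.p. over $\Xi$,
$$\mathbb E_{\mathsf y}\mathcal H(\mathsf y,0)\ge c_0:=\nu/(8L').$$
The function $x\mapsto\mathbb E_{\mathsf y}\mathcal H(\mathsf y,x)$ is convex and even, so it is at least $c_0$ everywhere.

Fix $H>1$ with $R^2/(H-1)\le c_0/8$. For $x\in[-H,H]^p$, flipping a fraction $q$ of the signs changes $\mathcal H$ by at most $2(R+H)\sqrt q$. Concentration of measure on the cube therefore gives
$$\mathbb P_{\mathsf y}\big(\mathcal H(\mathsf y,x)\le c_0/2\big)\le e^{-2cp},\tag{S16}$$
with $c$ depending only on $R,H,c_0$.

Removing the $\lfloor\delta p\rfloor$ largest singular values from $\Sigma-\Xi$ leaves a matrix of squared norm at most $12\epsilon N/\delta$. So for small $\epsilon$, every $w$ with $|w|\le1$ has a decomposition
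$$\Sigma^Tw/\kappa'=b+x+b',\qquad b\in\mathcal B,\quad x\in\mathcal U,\quad|b'|\le\delta\sqrt p .$$
Here $\mathcal U$ is a subspace of dimension at most $\delta p$, determined by $\Sigma-\Xi$.

Suppose $w$ realizes $\mathsf y$, and let $x'$ be $x$ clipped to $[-H,H]^p$. Consider the summands of $\mathcal H(\mathsf y,x')$ at this $b$. At a satisfied index the summand is at most $|b'_\mu|$, unless $\mathsf y_\mu x_\mu>H$, in which case it is at most $(1+|b_\mu|-H)_+$. Thus, for small $\delta$,
$$\mathcal H(\mathsf y,x')\le\delta+\frac{R^2}{H-1}+\delta(1+H)+R\sqrt\delta\le\frac{c_0}4.$$
Round $x'$ to a grid in $[-H,H]^p$ of mesh at most $c_0/4$. The rounded vector has $\mathcal H\le c_0/2$. It is determined by the position of $x\in\mathcal U$ relative to $O(p)$ hyperplanes, so it takes at most $(C/\delta)^{\delta p}$ values. For small $\delta$, a union bound with (S16) completes Step 1.

*Step 2. Decoupling the rows.* Put each site in a set $I$ independently with probability $\vartheta\le\nu/2$. Since $W_{ii}=0$, conditionally on $i\in I$ the sum $\sum_{j\notin I}W_{ij}\Sigma_{j\mu}$ has mean $(1-\vartheta)(W\Sigma)_{i\mu}$ and variance at most $\vartheta$.

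Count the pairs $(i,\mu)$ with $i\in I$ for which this sum, multiplied by $\xi_i^\mu$, is below $\kappa'$. By (S15) and Chebyshev's inequality, their expected number is at most
$$\vartheta Np\,\big[5\epsilon^\nu+4\vartheta/(\nu\eta)^2\big]\le\vartheta\delta Np/8,$$
provided $\vartheta$ and $\epsilon$ are small. By Markov's inequality, with probability at least $\frac12$ at most $\vartheta N/4$ rows in $I$ contain more than $\delta p$ such pairs. Also $|I|\ge3\vartheta N/4$ w.h.p. So there are sets $I'\subset I$ with $|I'|\ge\vartheta N/2$ such that every row of $\Xi$ indexed by $I'$ is realizable from the rows of $\Sigma$ outside $I$.

Now fix $I$, $I'$ and the set of entries where $\Sigma\ne\Xi$. The rows of $\Sigma$ outside $I$ are then independent of the rows of $\Xi$ in $I'$. The probability that they realize at most a fraction $e^{-cp}$ of all sign vectors, yet realize all these rows, is at most $e^{-c\vartheta Np/2}$. There are at most $4^N\exp(C\epsilon\ln(1/\epsilon)Np)$ choices. For small $\epsilon$ the union bound tends to zero. Together with Step 1, this shows that w.h.p. no such $W$ exists. ∎

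## III. Limiting cases

*Fixed overlap above the Zeno temperature—* We prove part (d). Its hypotheses give $z_*:=1/(1+8\Omega^2)>m$ and $\Omega\le1/8$.

Take a small load $\alpha=\rho$ and the Hebbian matrix $\operatorname{off}(\Xi\Xi^T)$ with normalized rows. It is dense and flat by the argument following (S12). For a given pattern $\xi$, let $\zeta$ consist of the other patterns, and define $w$ as in Lemma 6. Up to the negligible row normalization,
$$h=\rho^{-1/2}\big(z\xi+\sqrt{Q_Z}\,w-\rho s\big).$$
Below, $o_\rho(1)$ tends to zero as $\rho\to0$.

Suppose $z\ge\frac34$. Then $|\theta_i-\xi_i|=o_\rho(1)$ except where $\sqrt{Q_Z}|w_i|>\frac12$. These exceptional sites form a fraction at most $16Q_Z$. By (S9), if $Q_Z$ and $\rho$ are below an absolute constant, the corresponding rows of $\zeta$ have norm at most $\sqrt N/32$. So the exceptional sites contribute at most $\sqrt{Q_Z}/8$ to $\overline{|w|}$. Also $|\overline{w\xi}|\le|\zeta^T\xi|/N\le2\sqrt\rho$ w.h.p. for all patterns. Hence
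$$|1-A|+|B-1|\le CQ_Z+o_\rho(1),\qquad F\le Q_Z/4+o_\rho(1).$$
In particular, (S5) gives $\dot U\le-U/2+o_\rho(1)$.

Put $a=z_*-z$ and $b=y-4\Omega z_*-a$. When $A=B=1$, the equations (5) become
$$\dot a=-(1-2\Omega)a+2\Omega b,\qquad\dot b=(\tfrac12-4\Omega)a-(\tfrac12+2\Omega)b.$$
The cross coefficients are nonnegative. So the drift of $a_+^2+b_+^2$ is at most
$$-(2-4\Omega)a_+^2-(1+4\Omega)b_+^2+(1-4\Omega)a_+b_+\le-\tfrac12(a_+^2+b_+^2).$$
Restoring the errors in $A$ and $B$, the observable $V=U+a_+^2+b_+^2$ satisfies
$$\dot V\le-V/2+CV^{3/2}+o_\rho(1)$$
wherever $V$ is below a constant independent of $\rho$. Small $V$ implies $z>m$. At the pattern, $a,b\le0$, so $V=O(\rho)$. Lemma 2 with small $\rho$ proves (d). ∎

*Low-temperature limit—* For fixed $m$, we have $\Omega_c\sim\epsilon/(4\sqrt m\,T)$ and $\kappa\to0$ as $T\to0$. Part (b) therefore gives
$$\liminf_{m\to1}\;\liminf_{T\to0}\;\alpha_c(m,T,\Omega)\ge2\qquad\text{for every }\Omega .$$
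In [5], the value 2 was obtained in the limit where the drive vanishes as well.

*Large temperature behaviour—* Since $\alpha_G(\kappa)\sim\kappa^{-2}$ for large $\kappa$, parts (b) and (c) give, as $m\to1$,
$$\alpha_c=(1+o(1))\,\frac{4\beta^2}{\ln^2(1-m)},$$
uniformly for $T\ge1$ and $\Omega\le(1-\eta)\Omega_c$. This confirms the $\beta^2$ law of [5] for fully connected networks, with a different prefactor. The prefactor $(1+8\Omega^2)^{-2}$ given in the preprint of [5] comes from linearizing $\tanh\beta h$, whose argument is large when the overlap is close to one.
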